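\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\units}{units}
\DeclareMathOperator{\tdepth}{depth}

\title{How Many Sigmoid Units\\ It Takes to Replace a Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiclass classifiers are routinely replaced by binary ones, as in one-vs-all, all-pairs, output codes and hierarchical softmax. One of $k$ labels can be named with $\lceil\log_2 k\rceil$ bits, while all-pairs uses $\binom k2$ classifiers. We determine how many binary linear classifiers (sigmoid units) are needed to reproduce the top label of every softmax classifier on $\R^d$, when the units may use any shared feature map whose dimension depends only on $k$ and $d$. The answer is $\Theta(\min\{d,k\}\log k)$. For $d\ge k+1$ it lies between $\log_2 k!$ and $2\log_2 k!$, so the top label costs about as many units as the whole ranking. If the units are arranged in a tree, the least possible depth is then exactly $k-1$. The lower bounds follow from a general theorem: on problems which allow linear shifts, arbitrary features of bounded dimension do no better than polynomial features. This theorem also gives the exact number of queries to matrices of bounded sign-rank needed to evaluate a Boolean function of linear classifiers, namely the parity decision tree depth of the function.
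\end{abstract}

\section{Introduction}

Consider a language model with $k$ tokens, of which we only want the most likely one. A token has a name of $\lceil\log_2k\rceil$ bits, so we might hope to replace the softmax layer by that many sigmoid units, one for each bit. On the original embeddings this will not work, but we could give the units a richer feature map. We show that no feature map of bounded dimension makes it work for all softmax layers. When the embedding dimension exceeds $k$, we need about $k\log k$ units, which is more than one unit per token.

Which reductions from multiclass to binary classification lose nothing is an old question \citep{dietterich1995,allwein2000,rifkin2004}. For linear classifiers on the \emph{original} features, \citet{daniely2012} show that all-pairs can express every softmax decision rule, while one-vs-all and label trees cannot. This leaves open what happens when the features may be changed. For one binary classifier, the least dimension of a suitable feature map is the sign-rank, or dimension complexity \citep{paturi1986,bendavid2002}. \citet{bun2021}, \citet{hatami2022} and \citet{goos2025} ask how it behaves under Boolean combinations, and \citet{bun2026} recently proved that the corresponding communication class $\mathsf{UPP}^{cc}$ is not closed under intersection. This is the closest work to ours. It asks whether \emph{one} classifier on new features can do the work of several. We ask for the least number that can, in a model made precise in \S\ref{sec:code}. For the softmax we know of no earlier lower bound beyond $\log_2k$ which holds in every fixed feature dimension.

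Our starting point is the analysis of \citet{nielsen2026}. They observe that a softmax classifier depends only on the differences of its unembeddings, and that its feasible rankings are exactly the label combinations of the sigmoid classifier built from these differences. We compress this sigmoid classifier, and prove that no other sigmoid classifier is shorter by more than a constant factor.

We prove the following:
\begin{itemize}
\item On problems with linear shifts, arbitrary features of bounded dimension \textbf{cannot} do more than polynomial features, for any number of units and any decoder (Theorem~\ref{thm:transfer}).
\item A softmax classifier \textbf{can} be replaced by $O(\min\{d,k\}\log k)$ sigmoid units, and this order is optimal (Theorem~\ref{thm:main}).
\item For any function of $n$ linear classifiers on $\R^{n+2}$, the least number of units and the least depth of a tree of units equal the corresponding quantities for parities (Theorem~\ref{thm:lift}). For the softmax with $d\ge k+1$, the least depth is $k-1$ (Theorem~\ref{thm:tree}).
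\end{itemize}

\section{The Softmax Classifier}

A softmax classifier with labels $[k]=\{1,\dots,k\}$ has an unembedding matrix $\W\in\R^{k\times d}$. It gives an embedding $x\in\R^d$ the logits $\W x$, and the most likely label is the one with the largest logit. We write $\tp(\W x)$ for this label, and leave it undefined if the largest logit is tied.

Adding one vector to all rows of $\W$ changes no prediction. Following \citet{nielsen2026}, let $\B\in\R^{\binom k2\times k}$ be the braid matrix, so that the rows of $\B\W$ are the pairwise differences of the rows of $\W$. The \emph{ranking pattern} is
\[
\mathcal R(\W)=\{\sign(\B\W x): x\in\R^d,\ \B\W x\text{ has no zero entry}\}.
\]
Its elements are the rankings which $\W$ can produce. A set of $n\ge1$ hyperplanes through the origin cuts $\R^d$ into at most $2\sum_{i<d}\binom{n-1}{i}\le 2n^{d-1}$ regions \citep{cover1965}. So for $k,d\ge2$,
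\begin{equation}\label{eq:size}
|\mathcal R(\W)|\le\min\{k!,\ k^{2(d-1)}\}.
\end{equation}

\section{The Sigmoid Code}\label{sec:code}

A \emph{problem} is a partial function $c(x,\theta)$ which assigns a label from a finite set $\mathcal L$ to an input $x$ and a parameter $\theta$. Our main example is
\[
c_{k,d}(x,\W)=\tp(\W x),\qquad x\in\R^d,\quad \W\in\R^{k\times d}.
\]
A sigmoid unit predicts the sign of its logit. We want to read the label from the predictions of $r$ units.

\begin{definition}[Sigmoid Code]
Let $X$ and $\Theta$ be finite sets of inputs and parameters. A \emph{code} for $c$ on $X\times\Theta$ with $r$ units in dimension $D$ consists of a feature map $\phi:X\to\R^D$ and, for each $\theta\in\Theta$, a matrix $\mathbf V_\theta\in\R^{r\times D}$ and a decoder $\delta_\theta:\{\pm1\}^r\to\mathcal L$. We require that $\mathbf V_\theta\phi(x)$ has no zero entry and that
\[
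\delta_\theta\bigl(\sign(\mathbf V_\theta\phi(x))\bigr)=c(x,\theta)
\]
whenever the right side is defined.
\end{definition}

\begin{definition}[Units and Depth]
We let $\units(c)$ be the least $r$ such that, for some $D$, every finite $X\times\Theta$ has a code with $r$ units in dimension $D$. We let $\tdepth(c)$ be the least $t$ such that, for some $r$ and $D$, every finite $X\times\Theta$ has such a code whose decoders are decision trees of depth at most $t$ in the $r$ signs.
\end{definition}

These definitions give the code a great deal of freedom. The maps $\phi$ and $\theta\mapsto\mathbf V_\theta$ need not be continuous, they may be chosen after seeing $X$ and $\Theta$, and the decoder may change with $\theta$. There are two restrictions: the features are shared between parameters, and $D$ does not grow with $X$ and $\Theta$. If either is dropped, the features can store the answer or the identity of the input, and $\lceil\log_2|\mathcal L|\rceil$ units always suffice.

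\section{Arbitrary Features vs Polynomial Features}

Let $\Omega\subseteq\R^p$ be open and closed under multiplication by positive numbers. We call a locally constant function $h:\Omega\to\mathcal L$ a \emph{decision rule}. It satisfies $h(\lambda u)=h(u)$ for $\lambda>0$. Examples are $u\mapsto\tp(\M u)$ for a matrix $\M$, and $u\mapsto f(\sign u)$ for a function $f$ on $\{\pm1\}^p$.

\begin{definition}[Shifted Problem]
The \emph{shifted problem} of $h$ has inputs $(s,u)\in\R\times\R^p$, parameters $(a,b)\in\R^p\times\R^p$, and labels $h(u-sa-b)$.
\end{definition}

We say that non-zero polynomials $P=(P_1,\dots,P_r)$ on $\R^p$ \emph{compute} $h$ with decoder $\delta$ if $h(u)=\delta(\sign P(u))$ at every $u\in\Omega$ where no $P_j$ vanishes. Such polynomials give a code whose features are monomials. \textbf{Can other features save any units?} The next theorem says that they cannot.

\begin{theorem}\label{thm:transfer}
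Let $h$ be a decision rule and $\Gamma$ a set of decoders $\{\pm1\}^r\to\mathcal L$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $D$, the shifted problem of $h$ has, on every finite $X\times\Theta$, a code with $r$ units in dimension $D$ and decoders in $\Gamma$.
\item[(ii)] Some non-zero polynomials $P_1,\dots,P_r$ compute $h$ with a decoder in $\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. Its idea is that any $D+1$ inputs on a line have linearly dependent features. If the coefficients of this dependence were the same for all lines, the logits would satisfy a functional equation whose solutions are polynomials on each coset of a sublattice. The logits can differ by arbitrarily large factors, so most of the work is to find a subgrid and a rescaling on which the coefficients converge and the logits do not all tend to zero.

The variable $s$ is needed. For the problem $\tp(u-b)$ with $u,b\in\R^k$, and for large $\lambda$, the sign of $\sum_{i\in S}e^{\lambda(u_i-b_i)}-\sum_{i\notin S}e^{\lambda(u_i-b_i)}$ tells us whether the top label is in $S$. So the features $e^{\lambda u_i}$ achieve $\lceil\log_2k\rceil$ units, while we will see that polynomials computing $\tp(u)$ must number at least $\log_2k!$.

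\section{Number of Units vs Number of Rankings}

\subsection{Parities of the Ranking Pattern Give a Short Code}

A \emph{parity} of a sign vector is the product of a fixed subset of its entries. A parity of $\sign(\B\W x)$ is the sign of a polynomial in $x$, so one unit can predict it. Products of linear forms are used in this way for point location by \citet{grigoriev2000}. We choose the subsets by standard linear hashing.

\begin{lemma}\label{lem:upper}
For $k,d\ge2$ we have $\units(c_{k,d})\le2\log_2\max_\W|\mathcal R(\W)|$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. This code recovers the whole ranking, although we only asked for its first entry.

\subsection{The Top Label Costs About as Much as the Whole Ranking}

\textbf{Can a code be much shorter if it forgets the rest of the ranking?} For polynomials it cannot, because a polynomial has the same sign at both ends of a line up to a flip fixed by its degree. Its signs when one label is far ahead therefore repeat its signs when that label is far behind, and there they must identify the best of the other labels.

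For $\M\in\R^{k\times p}$ with distinct rows, let $\nu(\M)$ be the least number of vectors in $\{\pm1\}^r$ attained by $\sign P$, over all $r$ and all $P$ which compute $u\mapsto\tp(\M u)$.

\begin{lemma}\label{lem:count}
\emph{(a)} If the $k$ rows of $\M$ are affinely independent, then $\nu(\M)\ge k!$.
\emph{(b)} For $1\le g\le k$ there is $\M\in\R^{k\times2g}$ with distinct rows and $\nu(\M)\ge(k/2)^{g/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:count}. We can now give our main result.

\begin{theorem}\label{thm:main}
For $k,d\ge2$ we have $\units(c_{k,d})=\Theta(\min\{d,k\}\log k)$, with absolute constants. If $d\ge k+1$, then
\[
\log_2k!\ \le\ \units(c_{k,d})\ \le\ 2\log_2k!.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper} and \eqref{eq:size}. For the lower bounds, let $\M\in\R^{k\times p}$ have distinct rows, with $p\le d-2$. Padding with zeros if $p<d-2$, we put
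\begin{equation}\label{eq:embed}
x=(u,s,1),\qquad \W=(\M,\ -\M a,\ -\M b),\qquad\text{so that}\quad \W x=\M(u-sa-b).
\end{equation}
Thus $c_{k,d}$ contains the shifted problem of $u\mapsto\tp(\M u)$, and Theorem~\ref{thm:transfer} gives $\units(c_{k,d})\ge\log_2\nu(\M)$.

For $d\ge k+1$ we apply Lemma~\ref{lem:count}(a) with $p=k-1$. For $d\ge4$ and $k\ge3$ we apply Lemma~\ref{lem:count}(b) with $g=\min\{\lfloor(d-2)/2\rfloor,k\}\ge\min\{d,k\}/5$. In the remaining cases $\min\{d,k\}\le3$. Here the bound $\log_2k$ is enough, and it holds because every label can be on top when the rows of $\W$ are distinct unit vectors.
\end{proof}

For example, when $k\ge4$ and $d\ge k+1$ we have $k!>2^k$. So the $k$ units of one-vs-all are too few, however they are trained and decoded.

\section{Trees of Units vs Trees of Parities}

In a tree, each unit is chosen after seeing the predictions of earlier ones. A \emph{parity decision tree} does the same with parities of a sign vector. For $f:\{\pm1\}^n\to\mathcal L$, let $c_f(x,\W)=f(\sign(\W x))$, where $\W\in\R^{n\times d}$ and $\W x$ has no zero entry.

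\begin{theorem}\label{thm:lift}
Let $d\ge n+2$. Then $\units(c_f)$ is the least number of parities which determine $f$, and $\tdepth(c_f)$ is the least depth of a parity decision tree for $f$.
\end{theorem}

\begin{proof}
A parity of $\sign(\W x)$ is the sign of a polynomial in $x$ of degree at most $n$. This gives both upper bounds, after a small perturbation of the finitely many $x$ and $\W$ to remove zero entries.

For the lower bounds, \eqref{eq:embed} with $\M$ the identity shows that $c_f$ contains the shifted problem of $u\mapsto f(\sign u)$. Theorem~\ref{thm:transfer} gives polynomials which compute this rule with the same number of units, or the same depth. Let the integer $C$ exceed all their degrees. For $\sigma\in\{\pm1\}^n$ consider
\begin{equation}\label{eq:fan}
u(\sigma)=\bigl(\sigma_1\lambda^{C},\ \sigma_2\lambda^{C^2},\ \dots,\ \sigma_n\lambda^{C^n}\bigr).
\end{equation}
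Different monomials of $P_j$ give different powers of $\lambda$. For large $\lambda$ one monomial dominates, so $\sign P_j(u(\sigma))$ is a parity of $\sigma$ or its negation. The decoder recovers $f(\sigma)$ from these parities.
\end{proof}

The points \eqref{eq:fan} are the usual fan argument of real algebraic geometry \citep{andradas1996}. The lower bound uses only the classifiers $\sign(u_i-sa_i-b_i)$, each of sign-rank at most $3$. A protocol which makes $t$ queries to matrices of bounded sign-rank \citep[Definition 2.2]{goos2025} gives a code of depth $t$, by concatenating the features of all its nodes. A parity decision tree for the AND of $n$ bits has depth $n$, since fewer parities cannot isolate a point. So the AND of $n$ matrices of sign-rank $3$ can require $n$ queries to any family of bounded sign-rank. In other words, this query hierarchy is strict at every level.

\begin{theorem}\label{thm:tree}
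If $k\ge2$ and $d\ge k+1$, then $\tdepth(c_{k,d})=k-1$.
\end{theorem}

\begin{proof}
After ties are removed by a small perturbation, $k-1$ pairwise comparisons find the top label, as in \citet{platt1999}. For the lower bound, let the rows of $\M$ be the standard basis of $\R^{k-1}$ followed by the zero vector. By \eqref{eq:embed} and Theorem~\ref{thm:transfer}, codes of depth $t$ give polynomials which compute $\tp(\M u)$ with a tree of depth $t$. Take the points \eqref{eq:fan} with $n=k-1$ and $C\ge2$. Their logits are distinct, and label $k$ is on top exactly when all $\sigma_i=-1$. We obtain a parity decision tree of depth $t$ for an AND of $k-1$ bits, so $t\ge k-1$.
\end{proof}

For polynomial tests this lower bound goes back to \citet{rabin1972}. Theorem~\ref{thm:tree} extends it to all features of bounded dimension. In particular, for large $k$ and $d\ge k+1$, a hierarchical softmax of logarithmic depth \citep{morin2005} which follows the more likely branch at each node cannot reproduce every softmax classifier.

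\section{Discussion and Further Questions}

\paragraph{Exact vs Approximate Agreement.} Our lower bounds concern exact agreement, and the hard inputs lie close to decision boundaries. This is unavoidable. If the logits $z_i$ lie in $[-1,1]$ and the top one leads by a fixed margin, then a fixed power $(1+z_i)^t$ can replace the exponentials used after Theorem~\ref{thm:transfer}, and $\lceil\log_2k\rceil$ units suffice.

\paragraph{Growth of the Dimension.} With too few units, we prove that $D$ must tend to infinity with $X$ and $\Theta$. The proof uses Ramsey theory and compactness, and gives no useful rate. The dimension in Lemma~\ref{lem:upper} is also very large. How many units are needed if $D$ must be polynomial in $k$ and $d$?

\paragraph{The Factor of Two.} For $d\ge k+1$ we do not know whether $(1+o(1))\log_2k!$ units suffice. We also leave open the least depth when $d$ is much smaller than $k$.

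\paragraph{Conclusion.} A softmax classifier \textbf{can} be replaced by a number of sigmoid units which is logarithmic in the number of its feasible rankings. In the worst case it \textbf{cannot} be replaced by much fewer, whatever features of bounded dimension we use. The cost of an exact reduction to binary classification is therefore set by the ranking pattern, even when only the top label is wanted.

\newpage
\appendix

\section{Proof that Parities Give a Short Code}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $R=\max_\W|\mathcal R(\W)|$ and $r=\lfloor2\log_2R\rfloor$, so that $2^r>R^2/2$. Fix finite $X$ and $\Theta$. First perturb each $\W\in\Theta$ so that its rows are distinct. Then perturb each $x\in X$ so that no $\W x$ has two equal entries. Small perturbations preserve every top label which was defined, so it suffices to give a code for the perturbed objects.

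For each $\W$, choose $r$ independent uniformly random subsets of the rows of $\B\W$. Two different elements of $\mathcal R(\W)$ agree on all $r$ parities with probability $2^{-r}$. Since $\binom R22^{-r}<1$, some choice separates all elements of $\mathcal R(\W)$. These parities determine the ranking, and hence the top label. Each is the sign of a product of at most $\binom k2$ linear forms in $x$. So we can let $\phi(x)$ list the monomials of degree at most $\binom k2$, whose number depends only on $k$ and $d$.
\end{proof}

\section{Proof that Polynomials Need Many Sign Vectors}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $\M_S$ for the submatrix with rows in a non-empty set $S$. We always have $\nu(\M_S)\ge1$. Suppose that for each label $t$ there is a vector $v_t$ with $\tp(\M v_t)=t$, and let $S_t$ be the set of labels at which $\M v_t$ is smallest. We claim that
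\begin{equation}\label{eq:rec}
\nu(\M)\ge\sum_t\nu(\M_{S_t}).
\end{equation}
Let $P$ compute $\tp(\M u)$ with decoder $\delta$. Fix $t$ and expand
\[
P_j(u+\lambda v_t)=\lambda^{e_j}L_j(u)+\text{lower powers of }\lambda,
\]
where $L_j$ is a non-zero polynomial on $\R^p$. Take any $u$ at which no $L_j$ vanishes.

As $\lambda\to-\infty$, the sign of $P_j(u+\lambda v_t)$ becomes $(-1)^{e_j}\sign L_j(u)$. The top label becomes $\tp(\M_{S_t}u)$ if this is defined. So $L=(L_1,\dots,L_r)$ computes $\tp(\M_{S_t}u)$, and it attains at least $\nu(\M_{S_t})$ sign vectors.

As $\lambda\to+\infty$, the sign vector of $P$ becomes $\sign L(u)$ and the top label becomes $t$. So $P$ attains at least $\nu(\M_{S_t})$ sign vectors which $\delta$ maps to $t$. Summing over $t$ proves \eqref{eq:rec}.

\paragraph{(a)} By affine independence we can choose $v_t$ so that logit $t$ exceeds every other logit by exactly $1$. Then $S_t$ consists of the other $k-1$ labels, whose rows are again affinely independent. Induction gives $\nu(\M)\ge k!$.

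\paragraph{(b)} Split the labels into $g$ groups of sizes $k_1,\dots,k_g\ge\lfloor k/g\rfloor$, and split $\R^{2g}$ into $g$ coordinate planes. Let the rows of group $i$ be distinct unit vectors in the open positive quadrant of plane $i$. Take $v_t$ to be row $t$. The logits in the group of $t$ are positive, with a unique maximum at $t$, and all other logits are zero. So if there is more than one group, $S_t$ is the union of the other groups. If there is one group, \eqref{eq:rec} bounds $\nu$ below by its size. By induction on the number of groups,
\[
\nu(\M)\ge g!\,k_1\cdots k_g\ge g^{g/2}\lfloor k/g\rfloor^{g/2}\ge(k/2)^{g/2}.\qedhere
\]
\end{proof}

\section{Proof that Arbitrary Features Do No Better than Polynomials}\label{app:transfer}

This appendix proves Theorem~\ref{thm:transfer}. We write $I_n=\{-n,\dots,n\}$, $Q=(D^2)!$ and $\Delta_Qg(\kappa)=g(\kappa+Q)-g(\kappa)$.

We use one outside result, Gallai's theorem \citep{graham1990}: for all $q$, $n$ and $C$ there is $n'$ such that every colouring of $I_{n'}^q$ with $C$ colours has a monochromatic subset $z+eI_n^q$, with $e$ a positive integer. The case $q=1$ is van der Waerden's theorem.

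\subsection{Two Elementary Lemmas}

The first lemma says that magnitudes of linear forms on $\R^D$ move in at most $D$ groups. It is a quantitative form of a familiar property of tropical linear spaces \citep{ardila2006}.

\begin{lemma}\label{lem:groups}
For all $n$ and $D$ there is a finite set of colours, each carrying a partition of $[n]$ into at most $D$ parts, with the following property. Given $v_1,\dots,v_n\in\R^D$, we can colour the vectors $\xi$ with all $v_i^\top\xi\ne0$ so that
\[
D^{-n}\le\frac{|v_i^\top\xi|\,|v_{i'}^\top\xi'|}{|v_{i'}^\top\xi|\,|v_i^\top\xi'|}\le D^n
\]
whenever $\xi,\xi'$ have the same colour and $i,i'$ lie in the same part of its partition.
\end{lemma}

\begin{proof}
A colour is a choice of an ordered pair of distinct elements from each $(D+1)$-subset of $[n]$. Its partition consists of the components of the graph formed by these pairs. Every $(D+1)$-subset contains an edge, so there are at most $D$ components.

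For each $(D+1)$-subset fix a non-trivial dependence $\sum c_iv_i=0$. Given $\xi$, choose the indices $(i,i')$ of the largest and second largest of the numbers $|c_iv_i^\top\xi|$. The $D+1$ terms sum to zero and are not all zero, so the ratio of these two numbers is in $[1,D]$. Hence $|v_i^\top\xi|/|v_{i'}^\top\xi|$ lies in $|c_{i'}/c_i|\cdot[1,D]$. The displayed ratio is therefore in $[1/D,D]$ along an edge, and we multiply along a path.
\end{proof}

Part (a) of the second lemma is the differencing argument known from the Darmois--Skitovich theorem \citep{kagan1973}. The curved boundary is chosen to make part (b) true.

\begin{lemma}\label{lem:ridge}
Let $J\subseteq\{0,\dots,D^2\}$ have $D+1$ elements, let $n'\ge2D^4$, and put $H=n'+D^3Q$. Suppose that functions $g_i:I_{H+i^2}\to\R$, $i\in J$, satisfy
\[
\sum_{i\in J}g_i(ai+b)=0
\]
for all integers $a,b$ for which every term is defined. Then:
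\begin{enumerate}
\item[(a)] $\Delta_Q^Dg_i(\kappa)=0$ for all $i\in J$ and $\kappa\in I_{n'}$;
\item[(b)] if every $g_i$ vanishes on $I_{n'}$, then every $g_i$ vanishes identically.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i$ and $\kappa$. For $i'\in J\setminus\{i\}$ let $w_{i'}(x)=Q(x-i')/(i-i')$. This affine function has integer coefficients, equals $0$ at $i'$ and $Q$ at $i$, and is at most $D^2Q$ in absolute value on $J$. So for every $S\subseteq J\setminus\{i\}$, the equation applies to the affine function $\kappa+\sum_{i'\in S}w_{i'}$. Add these equations with signs $(-1)^{|S|}$. For $i'\ne i$ the terms with $g_{i'}$ cancel in pairs, and the terms with $g_i$ give $\pm\Delta_Q^Dg_i(\kappa)$.

(b) Otherwise choose $(i,\kappa)$ with $g_i(\kappa)\ne0$ and $|\kappa|-i^2$ as small as possible. By symmetry we may assume $\kappa>n'$. Consider the affine function $\kappa+2i(x-i)$. At $i'\in J\setminus\{i\}$ its value $\kappa'$ is at least $\kappa-2D^4>0$, and
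\[
|\kappa'|-i'^2=\kappa-i^2-(i'-i)^2<\kappa-i^2\le H.
\]
So $g_{i'}(\kappa')$ is defined, and it is zero by minimality. The equation now gives $g_i(\kappa)=0$, a contradiction.
\end{proof}

\subsection{Grids of Lines}

We view a parameter $z=(a,b)$ as the \emph{line} $z(s)=sa+b$. Fix an integer $m\ge2$ and call the elements of $[m]$ \emph{columns}. Assume (i) of Theorem~\ref{thm:transfer}. For each $N$ take a code on
\[
\Theta_N=I_N^{2p},\qquad X_N=\{(s,z(s)):s\in[m],\ z\in\Theta_N\}.
\]
Consider one of the $r$ units, and let $\psi(y)$ be its weight vector for the parameter $y$. Its logits are
\[
F_s(z,y)=\phi(s,z(s))^\top\psi(y)\ne0,\qquad s\in[m],\quad z,y\in\Theta_N.
\]
We will often use that \emph{$F_s(z,y)$ depends on $z$ only through $z(s)$}.

From now on, objects are sequences indexed by an infinite set of values of $N$, and we suppress the index.
\begin{itemize}
\item A \emph{scalar} is a sequence of positive numbers.
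\item A \emph{probe} is a sequence of lines $y\in\Theta_N$.
\item A \emph{grid} is a sequence of sets $E=z_0+eI_\mu^{2p}\subseteq\Theta_N$, where $e$ is a positive integer and $\mu\to\infty$. All of $z_0$, $e$ and $\mu$ may depend on $N$.
\item A \emph{refinement} of $E$ is a grid, defined along a subsequence, which is contained in $E$.
\end{itemize}
For positive quantities, $A\asymp A'$ on $E$ means that $A/A'$ is bounded above and below by positive constants, uniformly in $N$ and in $z\in E$. Limits are taken as $N\to\infty$.

\begin{lemma}\label{lem:refine}
Let $E$ be a grid.
\begin{enumerate}
\item[(a)] Any sequence of maps from $E$ to a fixed compact metric space converges uniformly to a constant on some refinement. In particular, a colouring with a fixed finite set of colours is constant on some refinement.
\item[(b)] There is a refinement $E'$ such that for all $z_1,z_2\in E'$ and columns $s\ne s'$, some $z\in E$ has $z(s)=z_1(s)$ and $z(s')=z_2(s')$.
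\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $j$, partition the space into finitely many sets of diameter at most $1/j$. Gallai's theorem gives an index $N_j>N_{j-1}$ at which $E$ contains a scaled and translated copy of $I_j^{2p}$ mapped into one of these sets. Choose one image point for each $j$, and pass to a subsequence along which these points converge.

(b) Take $E'=z_0+e\,m!\,I_{\lfloor\sqrt\mu\rfloor}^{2p}$. Let $z$ be the line with the two prescribed values. Since $s-s'$ divides $m!$, the coordinates of $z-z_0$ are multiples of $e$. They have size $O(e\sqrt\mu)$, so $z\in E$ for large $N$.
\end{proof}

\subsection{Finitely Many Probes Describe All Probes}

We say that probes $y$ and $y'$ \emph{resemble} each other on $E$ if there are scalars $q_1,\dots,q_D$ and a map $\chi:[m]\to[D]$, independent of $N$, such that
\[
|F_s(z,y)|\asymp q_{\chi(s)}|F_s(z,y')|\quad\text{on }E,\text{ for every }s\in[m].
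\]
Only $D$ scalars are allowed, however large $m$ is.

\begin{lemma}\label{lem:reference}
Every grid has a refinement $E$ for which there are a finite list $Y$ of probes and a finite list $\mathcal T$ of scalars with the following properties.
\begin{enumerate}
\item[(A)] For every probe $y$ and every refinement $E'$ of $E$, some member of $Y$ resembles $y$ on some refinement of $E'$.
\item[(B)] Let $y,y'\in Y$ and $s\in[m]$. If $|F_s(z,y)/F_s(z,y')|\asymp\tau'$ on a refinement of $E$ for a scalar $\tau'$, then $\tau'\asymp\tau$ along that refinement for some $\tau\in\mathcal T$.
\item[(C)] Let $y,y'\in Y$ and $\Lambda_s(z)=|F_s(z,y)/F_s(z,y')|$. For $s\ne s'$, the ratio $\Lambda_s(z_1)/\Lambda_{s'}(z_2)$ converges to a constant in $[0,\infty]$, uniformly in $z_1,z_2\in E$.
\item[(D)] Let $S$ be a set of $D+1$ columns, and choose $y_s\in Y$ and $\tau_s\in\mathcal T$ for $s\in S$. There are unit vectors $\gamma(z)\in\R^S$, converging uniformly on $E$ to a constant unit vector, such that
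\[
\sum_{s\in S}\gamma_s(z)\frac{F_s(z,y)}{\tau_s|F_s(z,y_s)|}=0\qquad\text{for all }z\in E\text{ and all probes }y.
\]
\end{enumerate}
All four properties pass to refinements of $E$.
\end{lemma}

\begin{proof}
The last statement is immediate, so we can arrange the properties one after another.

\paragraph{(A)} Let $C$ be the number of colours in Lemma~\ref{lem:groups} for $n=m$. We first show that, given a grid and a finite list of more than $D^mC$ probes, two of them resemble each other on some refinement.

For each column $s$, apply Lemma~\ref{lem:groups} to the vectors $\psi(y)$ of the list, and colour $z$ by the colour of $\phi(s,z(s))$. Refine so that all $m$ colourings are constant, and choose $z_0$ in the refined grid. Each column partitions the list into at most $D$ parts. So the list splits into at most $D^m$ classes such that, for $y,y'$ in one class,
\[
\left|\frac{F_s(z,y)}{F_s(z,y')}\right|\asymp\left|\frac{F_s(z_0,y)}{F_s(z_0,y')}\right|\qquad\text{for every }s.
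\]
Next apply Lemma~\ref{lem:groups} to the $m$ vectors $\phi(s,z_0(s))$, and colour each probe by the colour of $\psi(y)$. Along a subsequence these colours do not depend on $N$. Two probes $y,y'$ have the same class and the same colour. This colour partitions $[m]$ into at most $D$ parts, and within each part the right side above varies by a factor of at most $D^m$. So $y$ and $y'$ resemble each other.

Now consider pairs $(E,Y)$, where $E$ refines the given grid and no two entries of the finite list $Y$ resemble each other on any refinement of $E$. We have shown that $|Y|\le D^mC$. Choose a pair with $|Y|$ largest. If (A) failed for $y$ and $E'$, then adding $y$ to $Y$ would give a larger pair on $E'$.

\paragraph{(B)} Go through the finitely many triples $(y,y',s)$. If the ratio is $\asymp\tau$ on some refinement of the current grid for some scalar $\tau$, pass to that refinement and put $\tau$ in $\mathcal T$. If not, the hypothesis of (B) cannot hold for this triple at any later stage.

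\paragraph{(C)} By Lemma~\ref{lem:refine}(a) we can make all ratios $\Lambda_s(z)/\Lambda_{s'}(z)$ converge uniformly in the compact space $[0,\infty]$. Then pass to the refinement of Lemma~\ref{lem:refine}(b). There each $\Lambda_s(z_1)/\Lambda_{s'}(z_2)$ equals $\Lambda_s(z)/\Lambda_{s'}(z)$ for some $z$ in the previous grid.

\paragraph{(D)} The $D+1$ vectors $\phi(s,z(s))/(\tau_s|F_s(z,y_s)|)$ lie in $\R^D$, so they have a dependence $\gamma(z)$ of unit length. Apply Lemma~\ref{lem:refine}(a) for each of the finitely many choices of $S$, $y_s$ and $\tau_s$.
\end{proof}

\subsection{Rescaled Logits Satisfy a Difference Equation}

\begin{proposition}\label{prop:local}
Assume (i) of Theorem~\ref{thm:transfer}. For every $n\ge1$ there are $\delta\in\Gamma$ and $\sigma_1,\dots,\sigma_r:I_n^p\to\{\pm1\}$ with the following properties.
\begin{enumerate}
\item[(a)] $\delta(\sigma_1(u),\dots,\sigma_r(u))=h(u)$ for $u\in I_n^p\cap\Omega$.
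\item[(b)] Let $j\in[r]$, and let $V=u_0+eI_{n'}^p\subseteq I_n^p$, with $e$ a positive integer and $n'\ge2D^4$. There is $G:V\to\R$, not identically zero, with $\sign G(u)\in\{0,\sigma_j(u)\}$, whose $D$-th difference with step $Qe$ along each axis vanishes wherever it is defined.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has six steps.

\paragraph{1. Constants.} A \emph{segment} is a set $\ell=\{v+\kappa w:\kappa\in I_{n'}\}\subseteq I_n^p$ with $v,w\in\Z^p$, $w\ne0$ and $n'\ge2D^4$. Let $C_0$ be the number of segments. Put
\[
L=n+D^3Q+D^4,\qquad U=I_{n+nL}^p.
\]
For a segment, $n'$, $\|v\|_\infty$ and $\|w\|_\infty$ are at most $n$, so $v+\kappa w\in U$ for all $\kappa\in I_L$. By van der Waerden's theorem, choose $m$ so that every colouring of $[m]$ with $(D^{|U|}2^{|U|^2}2^{C_0})^r$ colours has a monochromatic arithmetic progression of length $2L+1$.

Let $\mathcal A$ be the set of lines through two points of $[m]\times U$ in different columns. It is a finite set of rational lines. We identify $u\in U$ with the constant line of value $u$, which belongs to $\mathcal A$. None of these objects depends on $N$.

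\paragraph{2. One probe and many nearby lines.} Apply Lemma~\ref{lem:reference} to each of the $r$ units in turn, starting from the grid $\Theta_N$. We get a single grid $E=y+e_0I_\mu^{2p}$, with lists $Y$ and $\mathcal T$ for each unit. The centre $y$ is the probe which we will study. Let $e_1$ be a common denominator of the lines in $\mathcal A$, and put
\[
\lambda=e_0e_1\lfloor\mu^{1/2}\rfloor,\qquad Z=e_0I^{2p}_{\lfloor\mu^{1/4}\rfloor},\qquad E_\beta=y+\lambda\beta+Z\quad(\beta\in\mathcal A).
\]
For large $N$ each $E_\beta$ is contained in $E$, so it is a refinement of $E$.

For each unit and each $\beta$ in turn, apply (A) to $y$ and $E_\beta$. Each application shrinks $Z$, and we use the smaller $Z$ in all the $E_\beta$. At the end we have, for each unit and each $\beta$, a probe $y_\beta\in Y$, a map $\chi_\beta:[m]\to[D]$, and scalars $q_{\beta,s}$ which depend on $s$ only through $\chi_\beta(s)$, such that
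\begin{equation}\label{eq:resemble}
|F_s(z,y)|\asymp q_{\beta,s}|F_s(z,y_\beta)|\quad\text{on }E_\beta,\text{ for every }s.
\end{equation}
Choose $\zeta\in Z$ and let $z_\beta=y+\lambda\beta+\zeta$. Note that $\zeta/\lambda\to0$, and that $z_\beta(s)=z_u(s)$ whenever $\beta(s)=u\in U$.

\paragraph{3. Profiles.} The definitions in this step are made for each unit. For $s\in[m]$ and $u\in U$ let
\[
\omega_{s,u}(z)=q_{u,s}|F_s(z,y_u)|,\qquad z\in E.
\]
If $\beta(s)=u$, the lines of $E_\beta$ and of $E_u$ take the same values at $s$. So \eqref{eq:resemble} for the constant line $u$ gives
\begin{equation}\label{eq:omega}
|F_s(z,y)|\asymp\omega_{s,u}(z)\quad\text{on }E_\beta,\text{ whenever }\beta(s)=u.
\end{equation}
Pass to a subsequence along which the decoder $\delta_y$ is a fixed $\delta\in\Gamma$, all the limits
\[
\alpha_s(u)=\lim\frac{F_s(z_u,y)}{\omega_{s,u}(z_u)}\in\R\setminus\{0\}
\]
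exist, and the minimum and maximum over $E$ of each $\omega_{s,u}/\omega_{s,u'}$ converge in $[0,\infty]$. We call $(u,u')$ \emph{stable} at $s$ if these last two limits agree, and then write $\rho_s(u,u')$ for their value.

Suppose that all pairs are stable at $s$, and let $V\subseteq U$ be non-empty. Some $u_V\in V$ has $\rho_s(u,u_V)\le1$ for all $u\in V$: take a point which maximises $\omega_{s,u}(y)$ over $V$ for infinitely many $N$. Fix such a point and call it \emph{dominant}. Define the \emph{profile}
\[
G_{s,V}(u)=\alpha_s(u)\,\rho_s(u,u_V),\qquad u\in V.
\]
It is non-zero at $u_V$, and its sign at $u$ is zero or that of $\alpha_s(u)$. Since finite limits multiply,
\begin{equation}\label{eq:restrict}
G_{s,V}(u)=\rho_s(u_{V'},u_V)\,G_{s,V'}(u)\qquad\text{for }u\in V'\subseteq V.
\end{equation}
For $\beta\in\mathcal A$ with $\beta(s)=u\in V$, the equality $z_\beta(s)=z_u(s)$ gives
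\begin{equation}\label{eq:limit}
\frac{F_s(z_\beta,y)}{\omega_{s,u_V}(z_\beta)}
=\frac{F_s(z_u,y)}{\omega_{s,u}(z_u)}\cdot\frac{\omega_{s,u}(z_u)}{\omega_{s,u_V}(z_u)}
\longrightarrow G_{s,V}(u).
\end{equation}
We call a segment $\ell=\{v+\kappa w:\kappa\in I_{n'}\}$ \emph{good} at $s$ if all pairs are stable at $s$ and $\Delta_Q^D$ annihilates $\kappa\mapsto G_{s,\ell}(v+\kappa w)$ wherever it is defined.

\paragraph{4. A progression of similar columns.} Colour each column $s$ by recording, for each unit, the values $(\chi_u(s))_{u\in U}$, the set of stable pairs and the set of good segments. By the choice of $m$, there is a monochromatic arithmetic progression $(s_i)_{i\in I_L}$. Fix a unit. On this progression $q_{u,s}$ does not depend on $s$, and we write $q_u$ for it.

We claim that all pairs are stable on the progression. Otherwise some pair $(u,u')$ is unstable at two of its columns $s\ne s'$. At both columns
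\[
\omega_{s,u}/\omega_{s,u'}=(q_u/q_{u'})\Lambda_s,\qquad\text{where }\Lambda_s(z)=|F_s(z,y_u)/F_s(z,y_{u'})|.
\]
Let $a_s<b_s$ be the limits of the minimum and maximum of the left side, and define $a_{s'}<b_{s'}$ likewise. By choosing $z_1,z_2\in E$ at these extremes, we can make $\Lambda_s(z_1)/\Lambda_{s'}(z_2)$ tend to $a_s/b_{s'}$, and also to $b_s/a_{s'}$. Neither quotient has the form $0/0$ or $\infty/\infty$, and the first is strictly smaller. This contradicts (C).

\paragraph{5. Every segment is good on the progression.} Fix a unit and a segment $\ell=\{v+\kappa w:\kappa\in I_{n'}\}$. Write $u_\kappa=v+\kappa w$ for $\kappa\in I_L$.

We first compare the scalars $q_{u_\kappa}$. Since the $s_\kappa$ form an arithmetic progression, there is a line $\beta^*\in\mathcal A$ with $\beta^*(s_\kappa)=u_\kappa$ for all $\kappa\in I_L$. By \eqref{eq:resemble} and \eqref{eq:omega},
\[
\left|\frac{F_{s_\kappa}(z,y_{\beta^*})}{F_{s_\kappa}(z,y_{u_\kappa})}\right|\asymp\frac{q_{u_\kappa}}{q_{\beta^*,s_\kappa}}\quad\text{on }E_{\beta^*}.
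\]
So (B) gives $\tau_\kappa\in\mathcal T$ with
\begin{equation}\label{eq:few}
q_{u_\kappa}\asymp\tau_\kappa\,q_{\beta^*,s_\kappa}.
\end{equation}

Put $H=n'+D^3Q$. For $0\le i\le D^2$ we have $H+i^2\le L$, and we let $V_i=\{u_\kappa:\kappa\in I_{H+i^2}\}$. Let $u_{\kappa_i}$ be the dominant point of $V_i$ at the column $s_i$. The $D^2+1$ values $\chi_{\beta^*}(s_{\kappa_i})$ lie in $[D]$, so they agree on a set $J$ of $D+1$ indices $i$. For $i\in J$, the scalars $q_{\beta^*,s_{\kappa_i}}$ are therefore one scalar $q$. By \eqref{eq:few}, along a subsequence,
\[
\eta_i=\frac{q_{u_{\kappa_i}}}{\tau_{\kappa_i}q}\longrightarrow\bar\eta_i\in(0,\infty)\qquad(i\in J).
\]
Passing to this subsequence changes none of the limits defined earlier.

Apply (D) to the columns $s_i$, $i\in J$, with the probes $y_{u_{\kappa_i}}$ and the scalars $\tau_{\kappa_i}$. Dividing the relation by $q$ gives
\[
\sum_{i\in J}\gamma_i(z)\,\eta_i\,\frac{F_{s_i}(z,y)}{\omega_{s_i,u_{\kappa_i}}(z)}=0\qquad\text{for }z\in E,
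\]
where $\gamma(z)$ converges uniformly to a unit vector $\bar\gamma$. Define
\[
g_i(\kappa)=\bar\gamma_i\,\bar\eta_i\,G_{s_i,V_i}(u_\kappa),\qquad\kappa\in I_{H+i^2}.
\]
Let $a,b$ be integers with $|ai+b|\le H+i^2$ for all $i\in J$. The points $(s_i,u_{ai+b})$, $i\in J$, lie on a line $\beta\in\mathcal A$. Taking $z=z_\beta$ and using \eqref{eq:limit}, we get $\sum_{i\in J}g_i(ai+b)=0$.

The $g_i$ are not all zero, because $\bar\gamma\ne0$ and no profile is identically zero. By Lemma~\ref{lem:ridge}(b), some $g_i$ is not identically zero on $I_{n'}$. By \eqref{eq:restrict}, its restriction to $I_{n'}$ is then a non-zero multiple of $\kappa\mapsto G_{s_i,\ell}(u_\kappa)$. Lemma~\ref{lem:ridge}(a) shows that $\ell$ is good at $s_i$. The progression is monochromatic, so $\ell$ is good at all of its columns.

\paragraph{6. Reading off the signs.} Take the column $s=s_0$, and let $\sigma_j(u)$ be the sign of $\alpha_s(u)$ for unit $j$. For large $N$ this is the prediction of unit $j$ on the input $(s,z_u(s))$ with parameter $y$. We have
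\[
z_u(s)-y(s)=\lambda\bigl(u+\zeta(s)/\lambda\bigr),\qquad \zeta(s)/\lambda\to0.
\]
So if $u\in\Omega$, the correct label for large $N$ is $h(u)$. This proves (a).

For (b), take $G=G_{s,V}$ for unit $j$. Each axis-parallel row of $V$ is a segment $\ell$, which is good at $s$. By \eqref{eq:restrict}, the restriction of $G$ to $\ell$ is a multiple of $G_{s,\ell}$, so it satisfies the difference equation.
\end{proof}

\subsection{From Difference Equations to Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\textbf{(i) implies (ii).} Let $n$ be large, and take $\delta$ and $\sigma_1,\dots,\sigma_r$ from Proposition~\ref{prop:local}. We construct nested boxes
\[
K_j=c_j+Q^jI_{n_j}^p,\qquad c_0=0,\quad n_0=n,\quad n_j=\lfloor n_{j-1}/Q\rfloor-1,
\]
for $j=0,\dots,r$. For large $n$, every $n_j$ is at least $2D^4$.

Given $K_{j-1}$, let $G$ be the function from Proposition~\ref{prop:local}(b) for unit $j$ and $V=K_{j-1}$. It is non-zero somewhere on a coset $c_j+Q^j\Z^p$, where we can take $c_j\in c_{j-1}+Q^{j-1}\{0,\dots,Q-1\}^p$. The intersection of this coset with $K_{j-1}$ is a product of arithmetic progressions, and it contains $K_j$. On this product, the $D$-th difference of $G$ along each axis is zero. By Newton interpolation in each variable, $G$ agrees there with a non-zero polynomial $P_{j,n}$ of degree less than $D$ in each variable. Therefore
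\begin{equation}\label{eq:final}
\sign P_{j,n}(u)\in\{0,\sigma_j(u)\}\qquad\text{for all }u\in K_r\text{ and }j\in[r].
\end{equation}

Now let $n\to\infty$. The spacing and the centre of $K_r$ stay bounded, and its half-width is $n-O(1)$. So every point of $\R^p$ is a limit of points of $K_r/\sqrt n$. Multiply $u\mapsto P_{j,n}(\sqrt n\,u)$ by a positive number so that its coefficient vector has length $1$. Along a subsequence, these polynomials converge to non-zero polynomials $P_j$, and the decoder is a fixed $\delta\in\Gamma$.

Let $u\in\Omega$ be a point where no $P_j$ vanishes, and choose $u_n\in K_r$ with $u_n/\sqrt n\to u$. For large $n$ we have $u_n\in\Omega$, $h(u_n)=h(u)$ and $\sign P_{j,n}(u_n)=\sign P_j(u)\ne0$. By \eqref{eq:final} and Proposition~\ref{prop:local}(a), we get $\delta(\sign P(u))=h(u)$.

\medskip\noindent
\textbf{(ii) implies (i).} Fix finite $X$ and $\Theta$, so that $u-sa-b$ takes finitely many values. Choose a small $\varepsilon\in\R^p$ such that no $P_j$ vanishes at any $u-sa-b+\varepsilon$, and such that $h(u-sa-b+\varepsilon)=h(u-sa-b)$ whenever the latter is defined. Let unit $j$ have the logit $P_j(u-sa-b+\varepsilon)$. This is a polynomial in $(s,u)$ of degree at most $\deg P_j$, with coefficients depending on $(a,b)$. So the monomials in $(s,u)$ of degree at most $\max_j\deg P_j$ give a feature map whose dimension does not depend on $X$ and $\Theta$.
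\end{proof}

\end{document}
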